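# How Much Can a Prefix Learn? The Capacity of Prefix-Tuning in Full-Rank Pre-Norm Transformers with Wide Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Petrov, Torr and Bibi showed that a prefix cannot change the relative attention of its own layer, and argued that prefix-tuning remains parameter-inefficient in deep models. We determine how far this limitation extends when the task is to approximate arbitrary unit output vectors on $N$ inputs.

We consider any frozen $L$-layer transformer with RMS pre-normalization, analytic MLPs, invertible attention projections and $H$ heads of width $k$, whose states after $\ell_0$ layers distinguish the inputs. Each layer receives at most $m$ prefix vectors of unrestricted norm. If $k\ge 3H+3$ and $m\ge3$, all targets can be approximated whenever $N\le(m-1)\lfloor (L-\ell_0-4)/8\rfloor$. If $\eta=H^4/k+H/m<1/50$, this holds for $N\le(1-50\eta)\,m\,(L-\ell_0-5)$. A dimension count excludes $N>mLd/(d-1)$, where $d=Hk$. Thus, for fixed $H$ and $\ell_0$ and large $k,m,L$, every such model stores asymptotically one example per prefix vector, whatever it was pretrained on.

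## 1 Introduction

Prefix-tuning adapts a frozen transformer by placing trainable vectors at the input of each attention block (Li & Liang, 2021). Petrov et al. (2024a) identified its basic restriction: within one layer, a prefix only rescales the pretrained attention and adds a bias. They argued that depth does not compensate for this. In their experiments, prefixes elicit existing skills but fail at new tasks that LoRA (Hu et al., 2022) learns with the same parameter budget. They left open which pretrained weights make prefix-tuning universal, and suggested that it would be inefficient even then.

Universality is now known for specially constructed weights (Wang et al., 2023; Petrov et al., 2024b; Hu et al., 2025) and for one attention head with scalar output under a rank condition (Hsu & Lai, 2026). These results do not say how much a *given* deep model can learn from a given prefix budget. We study this for finite datasets with vector targets and prefixes of unrestricted norm, through three questions.

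1. **How many examples could a prefix possibly store?** With $m$ prefix vectors of dimension $d$ in each of $L$ layers, one can prescribe at most $mLd/(d-1)$ unit output vectors. The same count limits weight-based methods with as many parameters (Section 3).

2. **Can pretraining keep prefix-tuning far below this bound?** Not in a pre-norm model with analytic MLPs, invertible projections and $H$ heads of width at least $3H+3$. Once the frozen model has distinguished $N$ inputs, $O(1+N/m)$ further layers suffice, for every $m\ge3$. There is no exceptional set of weights (Section 4).

3. **Does using one vector as both key and value cost even a constant factor?** Not when the head width is much larger than $H^4$, the prefix is much longer than $H$, and the model is deep. The lower bound then matches the upper bound with leading constant one (Section 5).

## 2 Background

### 2.1 The transformer architecture

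The model has $L$ layers, each with $H$ heads of width $k$, and dimension $d=Hk$. A layer has query, key, value and output matrices $Q,K,V,O\in\mathbb R^{d\times d}$. We write $Q^h,K^h,V^h$ for the $k$ rows belonging to head $h$, and $O^h$ for the corresponding $k$ columns. The model is **full-rank** if these four matrices are invertible in every layer.

RMS normalization is $\nu(x)=x/\sqrt{|x|^2+1}$. Any positive constant may replace the $1$, and gains and temperatures are absorbed into the weights. Given a prefix $s_1,\dots,s_m\in\mathbb R^d$, a layer updates position $i$ by

$$
x_i\leftarrow x_i+\sum_{h=1}^H O^hV^h\,\frac{\sum_z \exp\langle Q^h\nu(x_i),K^hz\rangle\, z}{\sum_z \exp\langle Q^h\nu(x_i),K^hz\rangle},
\qquad
x_i\leftarrow x_i+F(\nu(x_i)).
$$

Here $z$ ranges over $s_1,\dots,s_m$ and the content vectors $\nu(x_1),\dots,\nu(x_i)$. The MLP $F:\mathbb R^d\to\mathbb R^d$ is any real-analytic map, such as a GELU or SwiGLU network, or zero. Token and position embeddings are arbitrary, and the weights of different layers need not be related.

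The **state** of an input sequence is the vector at its last position. The model's **output** is $\nu$ of the final state.

### 2.2 Prefix-tuning and its capacity

As in Petrov et al. (2024a), a prefix vector enters the attention block directly and determines both its key and its value. It is not normalized. A layer may receive fewer than $m$ vectors, or none.

We call $N$ inputs **$m$-tunable** if the following holds. For all unit vectors $y_1,\dots,y_N\in\mathbb R^d$ and all $\varepsilon>0$, one choice of prefixes, of length at most $m$ per layer, brings the output on each input $j$ within $\varepsilon$ of $y_j$.

We call the inputs **distinguished at depth $\ell_0$** if their states after $\ell_0$ layers of the unprefixed model are pairwise distinct. Some such assumption is needed, since no prefix separates identically embedded inputs. Nikolaou et al. (2025) prove distinctness of last-token states for almost all weights of standard decoders.

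## 3 A prefix cannot store more than its parameter count

Tunability only asks for approximation, so a parameter count must rule out space-filling behavior. The following standard argument does so.

**Theorem 1 (Upper bound on capacity).** *If $N$ inputs are $m$-tunable in a model as in Section 2.1, then $N(d-1)\le mLd$.*

*Proof.* The MLPs are only evaluated on the unit ball. Hence, for each of the finitely many choices of prefix lengths, the map from prefixes to outputs is definable in the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal (van den Dries & Miller, 1994). In an o-minimal structure, dimension does not increase under definable maps or under taking closures (van den Dries, 1998, Chapter 4). So the closure of the attainable outputs has dimension at most $mLd$. It contains a product of $N$ spheres of dimension $d-1$. ∎

The same proof gives $N(d-1)\le P$ for any method with $P$ real parameters whose outputs are definable in an o-minimal structure. LoRA and full fine-tuning of a SwiGLU model are examples.

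## 4 Prefix length and depth are interchangeable

Petrov et al. (2024a) observed that MLPs which erase their input prevent universality. For full-rank models with sufficiently wide heads, loss of information is the only obstacle that the pretrained weights can pose.

**Theorem 2 (Optimal capacity up to a constant).** *Consider a full-rank model as in Section 2.1 with $k\ge3H+3$, and let $m\ge3$. Any $N$ inputs distinguished at depth $\ell_0$ are $m$-tunable if*

$$
N\le(m-1)\left\lfloor\frac{L-\ell_0-4}{8}\right\rfloor .
$$

At one extreme, twelve prefixed layers suffice for any dataset size. At the other, three vectors per layer suffice if the model is deep enough. Common head shapes, such as $(H,k)=(12,64)$ and $(32,128)$, satisfy the width condition.

**Why a lookup table does not work.** One would like to give each example a prefix vector whose key matches the input and whose value is the target. However, $K$ is invertible, so choosing the keys already determines the values. Petrov et al. (2024a) proposed this conflict as a reason why prefixes are underused.

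The conflict is real. Take $Q=K=V=O=I$ and hard attention. If states $x,x'$ receive updates $\Delta,\Delta'$, then $\langle x-x',\Delta-\Delta'\rangle\ge0$, so no prefix can bring them closer. Theorem 2 must cover this model as well.

**A small subspace separates keys from values.** We show that every full-rank layer admits a decomposition $\mathbb R^d=A\oplus A^\perp$ with $\dim A\le3H$. Every head sees at least two dimensions of $A$. A prefix vector that adds an element of $A^\perp$ to the state receives logit zero from all states in $A$.

Write each target as $y_j=P_j+D_j$ in this decomposition, and suppose that input $j$ has state $P_j$. The vectors adding $D_1,D_2,\dots$ are then tied in every head. An arbitrarily small change makes each input select its own. This reduces the task to writing the low-dimensional vectors $P_j$, which takes a constant number of layers.

**Scale protects what has been stored.** We process the inputs in batches, writing earlier batches at much larger scales. Later prefixes barely change their directions, and the final normalization discards the scales. Appendices A–D give the proof.

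## 5 With wide heads, almost no parameter is wasted

Theorem 2 spends eight layers on each batch, although only the last writes high-dimensional information. With wider heads, nearly every prefix vector can do so.

**Theorem 3 (One example per prefix vector).** *Consider a full-rank model as in Section 2.1, and suppose that $\eta=H^4/k+H/m<1/50$. Any $N$ inputs distinguished at depth $\ell_0$ are $m$-tunable if*

$$
N\le(1-50\eta)\,m\,(L-\ell_0-5).
$$

Together with Theorem 1, this gives a sharp threshold. Fix $H$ and $\ell_0$, and let $k,m,L\to\infty$ at any rates. In every full-rank model, every distinguished set of at most $(1-o(1))mL$ inputs is tunable, and no set of more than $(1+o(1))mL$ inputs is.

**Soft attention writes many small vectors at once.** Since $\dim A\le3H$, the vectors $P_j$ are convex combinations of at most $3H+1$ fixed vectors. If $g$ inputs have linearly independent queries, small corrections to the keys give each input its own mixing weights. Writing the $P_j$ therefore costs at most $(3H+1)/g$ prefix vectors per example.

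**Consecutive batches can share a layer.** Each layer completes one batch and, at a smaller scale, prepares the next. Appendix E gives the proof.

## 6 Discussion and related works

**Implications for attention patterns and new tasks.** Suppose the initial segments of a sequence satisfy the hypotheses of Theorem 2. Then the normalized vectors at all its positions can be prescribed. A subsequent layer can thus be made to approximate any attention pattern that it produces on some sequence of unit vectors.

Similarly, tunable inputs can be assigned arbitrary next tokens, provided each token is the unique prediction at some unit vector. In this setting, the single-layer invariance of Petrov et al. (2024a) does not extend to a general barrier against learning new finite tasks.

**Universality and memorization.** Wang et al. (2023) show that a single layer may need $N$ prompt vectors for $N<d$ examples. They also show that an update with $O(Nd)$ parameters to a sufficiently wide MLP suffices. Theorem 2 attains that parameter order with prefixes. Meyer et al. (2025) prove upper bounds on memorization for prompts of bounded norm.

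The closest positive result is that of Hsu & Lai (2026). Their rank condition lets a scalar value vary independently of the key, which is impossible when all $d$ value coordinates are prescribed. Marcotte & Bruna (2026) interpolate with frozen random attention blocks, but choose their order and signed gains and do not bound the depth. To our knowledge, no previous result gives matching length–depth bounds for prefix-tuning over all full-rank weights.

**Ideas used from earlier work.** Suppressing the content with large logits appears in Petrov et al. (2024b) and Hsu & Lai (2026). Moving data points to their targets successively is common in interpolation by residual networks (Ruiz-Balet & Zuazua, 2023; Alcalde et al., 2025). Serving a group of examples with a few units goes back to Baum (1988), and we isolate groups using the neighborliness of the moment curve (Gale, 1963). Our first separation step combines analyticity with an explicit witness, as Nikolaou et al. (2025) do.

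**Limitations.** Our prefixes have very large norms and need high precision. No norm bound can hold across all full-rank models, since $O$ may be arbitrarily small. The theorems do not concern gradient descent or generalization, and are consistent with the training failures observed by Petrov et al. (2024a). Optimality refers to arbitrary vector targets; token labels or structured tasks may need fewer parameters. We do not treat ReLU MLPs, mean-centering LayerNorm, attention biases, rotary encodings or grouped-query attention. Narrower heads and $m\le2$ remain open.

## 7 Conclusion

We bounded the number of output vectors that unrestricted prefixes can prescribe in a full-rank pre-norm transformer with analytic MLPs. For deep models that distinguish the inputs early, and for $m\ge3$, it is of order $mL$ when $k\ge3H+3$. It is asymptotically equal to $mL$ when $k\gg H^4$ and $m\gg H$. Any further general limitation on this capacity must therefore involve another resource, such as norm, precision or optimization time.

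## A Large prefixes reduce attention to selection

Throughout the appendices, the model is full-rank. *Generic* means outside the zero set of a nonzero real-analytic function. Finitely many generic conditions can be met inside any nonempty open set. We omit layer subscripts when they are clear.

### A.1 Hard layers

We identify a prefix vector $s$ with its **displacement** $\Delta=OVs$, and put

$$
G=K(OV)^{-1},\qquad b^h(x,\Delta)=\langle Q^hx,G^h\Delta\rangle,\qquad \Pi^h=O^hV^h(OV)^{-1}.
$$

We call $b^h$ the *score*. Note that $\sum_h\Pi^h=I$. Since $G$ is invertible, the $H$ keys $G^h\Delta$ can be chosen independently.

A **hard layer** with a finite set $S$ of displacements sends $x$ to $x+\sum_h\Pi^hz_h$. Here $z_h$ is any convex combination of the maximizers of $b^h(x,\cdot)$ over $S\cup\{0\}$. We say that $x$ **selects** $\Delta$ if $\Delta$ is the unique maximizer in every head. In that case $x$ moves to $x+\Delta$. In every case, it moves by $O(\max_{\Delta\in S}|\Delta|)$.

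Certain ties are under our control. A **mixture** consists of a set $J$ of inputs and a set $S'\subset S\setminus\{0\}$ such that, in every head:

- the queries $Q^hx_j$, $j\in J$, are linearly independent;
- every $j\in J$ has exactly $S'$ as its set of maximizers.

For each $j\in J$ we may prescribe positive weights $\alpha_{j\Delta}$ summing to one. The input then moves by $\sum_{\Delta\in S'}\alpha_{j\Delta}\Delta$.

A **plan** is a sequence of hard layers with prescribed mixtures. Mixtures in the same layer must use disjoint sets $S'$, and inputs in a mixture must have met no unprescribed tie earlier. Unprescribed ties may be resolved arbitrarily, so a plan can have several trajectories.

**Lemma 1 (Plans can be realized).** *Suppose that some prefixes for the initial layers give states $x_j(\Lambda)$ with $x_j(\Lambda)/\Lambda\to p_j$ as $\Lambda\to\infty$. Consider a plan for the remaining layers that starts at $(p_j)$. There are prefixes of the planned lengths for which the final states divided by $\Lambda$ are bounded, and all their limit points are endpoints of trajectories of the plan.*

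*Proof.* We proceed layer by layer, realizing each $\Delta$ as $\Lambda\Delta+o(\Lambda)$. The states are then $O(\Lambda)$. Pass to a subsequence on which a state divided by $\Lambda$ converges to $x$.

If $x\neq0$, the prefix logits are $\Lambda(b^h(x,\Delta)/|x|+o(1))$. Content logits, content values and MLP outputs are bounded. So in the limit the content acts as the displacement $0$, and all non-maximizers receive weight zero. If $x=0$, all elements of $S\cup\{0\}$ are maximizers, and every limit is allowed.

Now consider a mixture, and fix $\Delta_0\in S'$. Its inputs have unique trajectories so far, so their normalized queries converge. For every $j\in J$ and every head, we want the logits of $\Delta$ and $\Delta_0$ to differ by $\log(\alpha_{j\Delta}/\alpha_{j\Delta_0})$. With the uncorrected vectors $\Lambda\Delta$ the error is $o(\Lambda)$, because the limiting scores tie. The limiting queries are linearly independent, so a key correction of size $o(\Lambda)$ removes the error for all $j\in J$. These corrections can be made independently in the different heads. ∎

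It thus suffices to find, for each $\varepsilon$, a plan whose trajectories all take each input $j$ to a positive multiple of $y_j+O(\varepsilon)$. Unused layers get no prefix and act as the identity in the plan.

### A.2 Orthogonal moves

For sets or lists $X,X'$, write $X\perp_\ell X'$ if $b_\ell^h(x,x')=0$ for all $x\in X$, $x'\in X'$ and $h$. This relation need not be symmetric. The subspace $X^\perp=\{\Delta:X\perp\Delta\}$ has codimension at most $H\dim\operatorname{span}X$.

For lists $X=(x_0,\dots,x_n)$ and $X'=(x'_0,\dots,x'_n)$, write $X\to_\ell X'$ if, for all $h$ and $j$,

$$
b^h_\ell(x_j,x_j')>b^h_\ell(x_j,x_i')\ \text{ for } i\ne j,\qquad b^h_\ell(x_j,x'_j)>0\ \text{ unless }x'_j=0 .
$$

With prefix $X'$, each $x_j$ then selects $x'_j$. The relation survives small perturbations of $X$ and of the nonzero entries of $X'$. It also survives positive rescaling of either list.

A list is **resolved** in a layer if, in every head, its queries are nonzero and pairwise linearly independent. For an entry $x$ of such a list, define $u(x)$ by $G^hu(x)=Q^hx/|Q^hx|$ for all $h$.

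**Lemma 2 (Breaking ties).** *Suppose that $X$ is resolved, $X\perp X'$ and $\delta>0$. Then $X\to(x'_j+\delta u(x_j))_j$. If $x'_0=0$, then also $X\to(x'_j+\delta u(x_j)-\delta u(x_0))_j$.*

*Proof.* By Cauchy–Schwarz, $b^h(x_j,u(x_i))$ has its unique maximum at $i=j$, where it is positive. The second version subtracts a quantity independent of $i$ and keeps entry $0$ equal to zero. Comparing with that entry gives the required positivity. ∎

## B Indexing the inputs in four layers

Call points $p_j$ **$g$-indexed** if, for every head of every remaining layer, there is a linear map $\pi:\mathbb R^k\to\mathbb R^{2g+1}$ such that the vectors $\alpha_j=\pi Q^hp_j$ satisfy:

- **(a)** the coordinates of each $\alpha_j$ sum to one;
- **(b)** whenever $1\le|J|\le g$, the vectors $(\alpha_j)_{j\in J}$ are linearly independent, and some linear functional is positive on them and negative on all other $\alpha_j$.

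The property passes to subsets. It is also preserved by a generic common translation. Indeed, a translation replaces $\alpha_j$ by $\alpha_j+a=(I+a\mathbf 1^\top)\alpha_j$, and this matrix is invertible unless $\mathbf 1^\top a=-1$.

Using the functionals in (a) and (b) as keys, we obtain in each layer displacements $e$ and $e_J$ such that, for all $h$,

$$
b^h(p_j,e)=1\ \text{ for all }j,\qquad b^h(p_j,e_J)>0\ \text{ for }j\in J,\qquad b^h(p_j,e_J)<0\ \text{ for }j\notin J. \tag{1}
$$

All of them lie in one subspace of dimension at most $(2g+1)H$.

**Lemma 3 (Indexing).** *Let $g\ge1$, $k>2gH$ and $m\ge2g+1$, and suppose the inputs are distinguished at depth $\ell_0$. There are prefixes for the next four layers such that $x_j(\Lambda)/\Lambda\to p_j$, where the $p_j$ are $g$-indexed and lie in an affine subspace of dimension at most $2gH$.*

*Proof.* Number these layers $1,\dots,4$. We use two prefix vectors in each of layers 1 and 2.

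**Step 1: every head sees the differences.** We claim that:

- (i) for a generic prefix in layer 1, the queries $Q^h_2\nu(x_j)$ are nonzero and pairwise distinct for each $h$;
- (ii) given (i), a generic prefix in layer 2 produces states $\xi_j$ for which the $Q_4^h\xi_j$ are pairwise distinct for each $h$.

The states are analytic in the prefix. So it suffices to find one successful prefix for each pair of inputs and each query block $R\in\mathbb R^{k\times d}$ in question.

Let $q^h,q'^h$ be the normalized queries of the two inputs in the layer being prefixed. Let $Z$ be the space of all $w$ with $K^hw$ orthogonal to $q^h$ and $q'^h$ for every $h$. Its codimension is at most $2H<k$.

Take prefix vectors $s+\Lambda w_1$ and $\Lambda w_2$, where $w=(w_1,w_2)\in Z^2$. Their attention weights $a_{h1},a_{h2}$ for the first input are positive and independent of $\Lambda$ and $w$. The resulting state, divided by $\Lambda$, converges to

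$$
\gamma(w)=\sum_hO^hV^h(a_{h1}w_1+a_{h2}w_2).
$$

Define $a'_{hi}$ and $\gamma'$ likewise for the second input. If all $c_h$ are nonzero, then $\sum_hc_hO^hV^h$ is invertible. Hence

$$
R\sum_hc_hO^hV^h\ \text{ has rank $k$ and does not vanish on }Z. \tag{2}
$$

For (i), use (2) to choose $w$ with $R\gamma(w)\ne0$. This gives a nonzero query for large $\Lambda$. Since $\nu$ and $Q$ are injective, $q^h\ne q'^h$ for some $h$. Choose $s$ with $\langle q^h-q'^h,K^hs\rangle\ne0$, so that $a_{h1}/a_{h2}\ne a'_{h1}/a'_{h2}$, and take $w$ as above for this $s$.

The common kernel of the $V^{h'}$ with $h'\neq h$ has dimension $k$, so it contains a nonzero $v\in Z$. Then $w^\circ=(a_{h2}v,-a_{h1}v)$ satisfies $\gamma(w^\circ)=0\ne\gamma'(w^\circ)$. Along the line $w+\tau w^\circ$, the vector $R\gamma/|\gamma|$ is constant and nonzero, whereas $R\gamma'/|\gamma'|$ has opposite limits as $\tau\to\pm\infty$. They therefore differ for some $\tau$. Taking $\Lambda$ large proves (i).

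For (ii), we have $q^h\neq q'^h$ for every $h$. The weight $a_{h1}$ is the logistic function of $\langle q^h,K^hs\rangle$ minus a constant, and similarly for $a'_{h1}$. So a generic $s$ gives $a_{h1}\ne a'_{h1}$ for all $h$. By (2), $R(\gamma-\gamma')(w_1,0)\ne0$ for some $w_1\in Z$. This proves (ii).

**Step 2: the queries enter a half-space.** Fix the prefix of layer 1 as in (i). In layer 2, choose $w$ whose keys are orthogonal to none of the queries, and a small generic $w'$. With prefix vectors $\Lambda(w'\pm w)$, the states divided by $\Lambda$ converge to points of the form

$$
OVw'+\sum_h\pm\, O^hV^hw .
$$

Let $R$ be a query block of layer 3. Since $H<k$, the vector $ROVw'$ lies outside the span of the $RO^hV^hw$. Hence some functional equals one on the images under $R$ of all these limits.

For large $\Lambda$, the queries of each head of layer 3 thus lie in an open half-space. This is an open condition on the prefix of layer 2. Fix a prefix satisfying both it and (ii), and let $\xi_j$ be the resulting states. The set $C$ of all $c$ with $b_3^h(\xi_j,c)>0$ for all $j,h$ is nonempty and open.

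**Step 3: softmax produces moment curves.** Give layer 3 the single displacement $\Lambda c$, where $c\in C$ and all $Q_4^hc$ are nonzero. The content receives exponentially small attention, so the states become

$$
\Lambda c+\xi_j+F_3(c/|c|)+o(1).
$$

In layer 4, use the prefix vectors $\Lambda(s+w_i)$ for $0\le i\le2g$, where $w_0=0$ and, for all $h$ and $i$,

$$
\langle Q^hc,K^hs\rangle>0,\qquad \langle Q^hc,K^hw_i\rangle=0 .
$$

The content is again suppressed. The attention of input $j$ in head $h$ converges to

$$
\alpha_j^h=\operatorname{softmax}_i\Big(\big\langle Q^h(\xi_j+F_3(c/|c|)),K^hw_i\big\rangle/|c|\Big).
$$

The states divided by $\Lambda$ converge to

$$
p_j=c+OVs+\sum_h\sum_{i=1}^{2g}\alpha^h_{ji}\,O^hV^hw_i ,
$$

which gives the dimension bound.

By (ii), for generic $c$ no difference $Q^h(\xi_j-\xi_{j'})$ is parallel to $Q^hc$. Choose $w_1$ generically subject to the orthogonality constraints, and put $w_i=iw_1$. Then $\alpha_j^h$ is a positive multiple of $(1,t_j,\dots,t_j^{2g})$, where the $t_j$ are distinct for each $h$.

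These vectors satisfy (b). Independence follows from the Vandermonde determinant. The polynomial $\delta-\prod_{j\in J}(t-t_j)^2$, for small $\delta>0$, gives the functional. Property (b) persists under small changes of $(c,w_1,\dots,w_{2g})$.

**Step 4: every later head can read one curve.** We make such a change so that, for each later query block $R$, the $2gH$ vectors $RO^hV^hw_i$ have the largest rank attainable over all $(w_i)$.

To see that this is possible, note that the tuples $(c,w_1,\dots,w_{2g})$ obeying the orthogonality constraints form an analytic vector bundle over the connected set $\{c:Q^hc\ne0\text{ for all }h\}$. Every $(w_i)$ occurs in some tuple, because $k>2g$. So any nonzero polynomial in $(w_i)$ is nonzero on a dense open subset of the bundle.

Fix $R$. The $2gH$ vectors do not span $\mathbb R^k$, but the ranges of the matrices $RO^h$ do. Choose $h$ whose range is not contained in their span. Each $V^hw_i$ can be varied without changing any of the other vectors. By maximality of the rank, each $RO^hV^hw_i$ for this $h$ therefore lies outside the span of the other $2gH-1$ vectors. For generic $s$, the vector $R(c+OVs)$ lies outside the span of all of them.

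Let $f_0,\dots,f_{2g}$ be the standard basis. There is thus a linear $\pi$ that sends $R(c+OVs)$ to $f_0$, each $RO^hV^hw_i$ to $f_i-f_0$, and the vectors of the other heads to zero. Then $\pi Rp_j=\alpha_j^h$, as required. ∎

## C Separating keys from values

For a given layer, let $E_h=\{x:Q^{h'}x=0\text{ for all }h'\ne h\}$. These spaces have dimension $k$, their direct sum is $\mathbb R^d$, and $Q^h$ is injective on $E_h$.

**Lemma 4 (Splitting).** *Let $Z\subset\mathbb R^d$ be a subspace of codimension $\rho$, where $k\ge(H+1)\rho+2H$. There are subspaces $A_h\subset E_h\cap Z$, each of dimension 2 or 3, such that $A=\bigoplus_hA_h$ satisfies $\mathbb R^d=A\oplus A^\perp$.*

*Proof.* The bilinear form $\beta(x,x')=\sum_hb^h(x,x')=\langle Qx,Gx'\rangle$ is nondegenerate. For $x\in E_h$ we have $\beta(x,\cdot)=b^h(x,\cdot)$. So for $A$ of the stated form, $A^\perp=\{\Delta:\beta(A,\Delta)=0\}$. It suffices to make $\beta$ nondegenerate on $A$.

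Put $E'_h=E_h\cap Z$. For a set $I$ of heads, write $E_I$ and $E'_I$ for the corresponding sums. If $|I|+|I'|=H+1$, then $\beta$ has rank at least $k$ on $E_I\times E_{I'}$. Hence

$$
\operatorname{rank}\beta|_{E'_I\times E'_{I'}}\ge k-(H+1)\rho\ge2H. \tag{3}
$$

**A nonsingular matrix with different rows and columns.** Choose two generic column vectors $p'$ in each $E'_h$. We claim that, for every nonempty $I$, the $2H$ functionals $\beta(\cdot,p')$ have rank at least $2|I|$ on $E'_I$.

It suffices to exhibit one such choice for each $I$. Pick independent columns greedily, at most two per head. While fewer than $2|I|$ have been picked, at least $H+1-|I|$ heads have a free slot. By (3), one of them supplies a further independent column. This proves the claim.

Rado's theorem (1942) says that finitely many subsets of a vector space have linearly independent representatives if any $r$ of them span a space of dimension at least $r$. Apply it to the sets of rows $\{(\beta(p,p'))_{p'}:p\in E'_h\}$, each listed twice. We obtain two row vectors $p$ in each $E'_h$ such that the $2H\times2H$ matrix $(\beta(p,p'))$ is nonsingular.

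**Making the rows and columns agree.** Pair each row vector with a column vector of the same head, and process the pairs one at a time. Let $M$ be the current matrix with the chosen pair deleted. For $p,p'\in E'_h$, let $\gamma(p,p')$ be the determinant of $M$ bordered by row $p$ and column $p'$. This is a nonzero bilinear form.

If $\gamma(p,p)\ne0$ for some $p$, replace the pair by $(p,p)$.

Otherwise $\gamma$ is skew-symmetric. Choose $p,p'$ with $\gamma(p,p')\neq0$, and let $M^+$ be $M$ bordered by both vectors, each as a row and as a column. Sylvester's determinant identity gives

$$
\det M\,\det M^+=\gamma(p,p)\gamma(p',p')-\gamma(p,p')\gamma(p',p)=\gamma(p,p')^2\ne0 .
$$

So both $M$ and $M^+$ are nonsingular. Continue with $M^+$ the first time this case occurs for a head, and with $M$ the second time.

At the end, the rows and columns are the same vectors, two or three per head, and the matrix is nonsingular. Their span is the required $A$. ∎

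**Lemma 5 (Completing a batch).** *Let $A$ be as in Lemma 4. For any $y_1,\dots,y_n$ and $\varepsilon>0$, there are $P_0,\dots,P_n\in A$ and $D_1,\dots,D_n\in\mathbb R^d$ with*

$$
(P_0,P_1,\dots,P_n)\to(0,D_1,\dots,D_n),\qquad |P_j+D_j-y_j|<\varepsilon\ \text{ for }j\ge1 .
$$

*Proof.* Write $y_j=P_j+D_j$ with $P_j\in A$ and $D_j\in A^\perp$. Every $Q^h$ has rank at least two on $A$. So we can perturb the $P_j$ within $A$, and choose $P_0\in A$, to obtain a resolved list. Apply the second part of Lemma 2 with small $\delta$. ∎

## D Proof of Theorem 2

Call a two-dimensional subspace a **visible plane** of a layer if every $Q^h$ is injective on it. Such a plane contains resolved lists of any length.

**Lemma 6 (Connecting subspaces).** *If subspaces $Y,Y'$ satisfy $k\ge H\dim Y+\dim Y'+2$, then layer $\ell$ has a visible plane $W$ with $Y\perp_{\ell-1}W\perp_\ell Y'$.*

*Proof.* Consider the subspace of all $x$ with $Y\perp_{\ell-1}x\perp_\ell Y'$. On the space $E_h$ of layer $\ell$, these are at most $H\dim Y+\dim Y'$ linear conditions. So every $Q^h$ has rank at least two on the subspace, and a generic plane in it is visible. ∎

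Apply Lemma 3 with $g=1$, and divide the inputs into $\lceil N/(m-1)\rceil$ batches of size at most $m-1$. We plan one round of eight layers, numbered $1,\dots,8$, for each batch.

At the start of a round, the unfinished inputs are 1-indexed. Call the inputs of the current batch $1,\dots,n$. All later batches move together and correspond to entry $0$ of the lists below.

**Extracting the batch.** Using (1) in layer 1, put

$$
X_0=(e,\ e+e_{\{1\}},\dots,e+e_{\{n\}}).
$$

Input $j$ of the batch selects entry $j$, and all later inputs select entry $0$. This remains true after a small perturbation of $X_0$.

Write the entries as $\Phi v_j$, with $\Phi\in\mathbb R^{d\times3H}$, and perturb $\Phi$ and the $v_j$ generically. Then each $Q_2^h\Phi$ is injective, and $X_0$ is resolved in layer 2.

Moreover, layer 3 has a visible plane $W_1$ with $\operatorname{range}\Phi\perp_2W_1$. To see this, take any visible plane $W$ of layer 3. Since $k\ge3H+2$, there is a $\Phi_0$ such that each $Q_2^h\Phi_0$ is injective with range orthogonal to $G_2^hW$. As long as all $Q_2^h\Phi$ are injective, the Euclidean projection onto $(\operatorname{range}\Phi)^{\perp_2}$ depends rationally on $\Phi$. It maps $W$ to a visible plane at $\Phi_0$, and hence for generic $\Phi$.

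**Connecting to the targets.** Apply Lemma 4 in layer 8 with $Z=\mathbb R^d$, and then Lemma 5 with the targets of the batch. This gives $A$, $P_j$ and $D_j$. Since $k\ge3H+2$ and $k\ge2H+4$, Lemma 6 gives first a visible plane $W_3$ of layer 5, and then a visible plane $W_2$ of layer 4, such that

$$
X_0\perp_2W_1\perp_3W_2\perp_4W_3\perp_5A .
$$

Choose resolved lists $X_i\subset W_i$ of length $n+1$. Apply Lemma 2 from right to left, perturbing $P_1,\dots,P_n$, then $X_3$, then $X_2$, then $X_1$. Make each perturbation small enough to preserve the earlier conclusions, including those of Lemma 5. We obtain

$$
X_0\to_2X_1\to_3X_2\to_4X_3\to_5(0,P_1,\dots,P_n).
$$

Let $r$ be entry $0$ of $X_3$, perturbed so that its queries in layer 6 are nonzero. Lemma 6 gives $z$ with nonzero queries in layer 7 and $r\perp_6z\perp_7P_0$. Apply Lemma 2 to one-element lists, perturbing $P_0$ and then $z$. This gives $r\to_6z\to_7P_0$.

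**Choosing the scales.** Use the following displacements.

| Layer | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Prefix | $\Gamma_1X_0$ | $\Gamma_2X_1$ | $\Gamma_3X_2$ | $\Gamma_4X_3$ | $\lambda(P_j)_{j\ge1}$ | $\Gamma_6z$ | $\Gamma_7P_0$ | $\lambda(D_j)_{j\ge1}$ |

Choose the $\Gamma$'s in order. Each is taken so large that, after its layer, the states it is meant to move have directions close enough to their selected vectors for the subsequent selections to hold.

The later batches follow entry $0$. They select $0$ in layers 5 and 8 for every $\lambda>0$. So they undergo a common translation that does not depend on $\lambda$. A small generic change to the displacement in layer 7 keeps them 1-indexed.

Input $j$ of the current batch is at $\lambda P_j+O(1)$ after layers 5, 6 and 7, as $\lambda\to\infty$. For large $\lambda$ it selects $\lambda D_j$ in layer 8, and reaches $\lambda(P_j+D_j)+O(1)$.

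We can therefore plan all rounds before fixing any $\lambda$. Then choose the $\lambda$'s from the last round to the first, each much larger than all displacements in later rounds. Every trajectory takes input $j$ to a positive multiple of $y_j+O(\varepsilon)$.

Each layer has at most $m$ prefix vectors, and we use $\ell_0+4+8\lceil N/(m-1)\rceil\le L$ layers. Lemma 1 completes the proof. ∎

## E Proof of Theorem 3

**Parameters.** Put

$$
g=\min\left\{\left\lfloor \frac{k}{8H^3}\right\rfloor,\left\lfloor\frac{m-1}2\right\rfloor\right\},\qquad n=\lceil(1-50\eta)m\rceil .
$$

Since $\eta<1/50$, we have $g\ge\min\{k/(10H^3),\,m/3\}$, and so $(3H+1)/g\le40\eta$. Using $1\le n\le m$ and $\eta m\ge H$, we get

$$
n+(3H+1)\lceil n/g\rceil+1\le m-10\eta m+6H\le m. \tag{4}
$$

Apply Lemma 3 with this $g$. Divide the inputs into batches $B_1,\dots,B_T$ of size at most $n$, where $T\le L-\ell_0-5$. Number the next layers $0,\dots,T$.

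At the entrance to layer $t$, call the inputs in $B_{t+1},\dots,B_T$ *waiting*. We maintain that their states $x_j$ are $g$-indexed and are a common translate of the $p_j$. Their linear span $Y_t$ thus has dimension at most $2gH+1$.

**The prefixes.** For $t=0,\dots,T-1$, proceed as follows. The space $Z=Y_t^{\perp_t}$ has codimension $\rho\le3gH^2$, and

$$
(H+1)\rho+2H\le8gH^3\le k .
$$

Apply Lemmas 4 and 5 in layer $t+1$, with this $Z$ and the targets of $B_{t+1}$. We obtain $A$, $P_0$, $P_j$ and $D_j$, with $Y_t\perp_tA$.

Let $a_0,\dots,a_{\dim A}$ be the vertices of a simplex in $A$ that contains all $P_j$ in its interior. Split $B_{t+1}$ into at most $\lceil n/g\rceil$ groups $J$ of size at most $g$. Take $e$ and $e_J$ from (1), applied to the waiting states in layer $t$.

Choose $\delta>0$ so small that the conclusions of Lemma 5 still hold with $P_0+\delta e$ in place of $P_0$, and with $P_j+\delta e_J$ in place of $P_j$ for $j\in J$. Add three kinds of displacements:

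1. to layer $t$, the *transport vector* $\Gamma_t(P_0+\delta e)$;
2. to layer $t$, the *mixing vectors* $\lambda_{t+1}(a_i+\delta e_J)$, for all $i$ and $J$;
3. to layer $t+1$, the *completing vectors* $\lambda_{t+1}D_j$, for $j\in B_{t+1}$.

The transport vector has score $\Gamma_t\delta>0$ at every waiting state. Take $\Gamma_t$ so large that waiting states translated by it have negative scores for all $D_j$ in layer $t+1$. Then perturb it slightly, so that these inequalities persist and the translated states remain $g$-indexed. This defines the waiting states of layer $t+1$.

None of these choices depends on the $\lambda$'s. We now choose $\lambda_T,\lambda_{T-1},\dots,\lambda_1$ in this order, each sufficiently large in terms of everything chosen before it.

**The trajectories.** In layer $t$, every waiting input has negative scores for the completing vectors. If it is not in $B_{t+1}$, it also has negative scores for all mixing vectors. It therefore selects the transport vector, as assumed above.

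Now let $j\in J\subset B_{t+1}$. Since $Y_t\perp_tA$, all mixing vectors of $J$ have the same score in head $h$, namely

$$
\lambda_{t+1}\,\delta\, b^h_t(x_j,e_J)>0 .
$$

For large $\lambda_{t+1}$ this exceeds the score of the transport vector. The mixing vectors of other groups have negative scores. The queries of $J$ are linearly independent by (b). Thus $J$ and its mixing vectors form a mixture.

Prescribe the barycentric coordinates of $P_j$ as the weights of input $j$. It then moves to

$$
x_j+\lambda_{t+1}(P_j+\delta e_J).
$$

In layer $t+1$, its score for $D_j$ is positive and exceeds its scores for the other $D_i$. The transport and mixing vectors of that layer are negligible compared with $\lambda_{t+1}$. So the input selects $\lambda_{t+1}D_j$. All later displacements are also negligible compared with $\lambda_{t+1}$, and every trajectory ends at $\lambda_{t+1}(y_j+O(\varepsilon))$.

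By (4), each layer has at most $m$ prefix vectors. We use $\ell_0+4+(T+1)\le L$ layers. Lemma 1 completes the proof. ∎
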